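# Strong convergence and anomalous dissipation in the deep quench limit of viscous Cahn–Hilliard systems: a threshold at dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Gilardi and Sprekels showed that the logarithmic ("deep quench") approximations $y^\alpha$ of a viscous Cahn–Hilliard system with double obstacle potential converge weakly in $H^1(0,T;H^1(\Omega))$. We determine how much of this convergence is strong. We consider Neumann boundary conditions, the usual gradient energy, $H^2$ initial data separated from the pure phases, and bounded controls in $H^1(0,T;L^2(\Omega))$. The mobility operator is $(-\Delta)^{2r}$ with $3/8<r\le1/2$, which includes the classical system.

In dimensions one and two, the convergence is strong in $W^{1,p}(0,T;H^1(\Omega))$ for every $p<2$, and it can fail for $p=2$. In dimension three, no exponent works. We construct a control, smooth in time and Hölder continuous of every order below one in space, and a time interval with the following property: along every sequence $\alpha_n\searrow0$, the velocities fail to converge in $H^1(\Omega)$ to the limit velocity at almost every time of the interval. On that interval, the limit violates the energy identity of the time-differentiated system at a rate bounded from below. The example realizes a Whitney-type counterexample to Sard's theorem as the time of arrival at a pure phase.

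## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a smooth bounded connected domain, and let $T>0$. We put $Q:=\Omega\times(0,T)$, $H:=L^2(\Omega)$ and $V:=H^1(\Omega)$, and write $A$ for $-\Delta$ with zero Neumann boundary condition. For $0\le\alpha\le1$, we consider the system

$$\partial_ty^\alpha+A^{2r}\mu^\alpha=0,\qquad y^\alpha(0)=y_0,\tag{1.1}$$

$$\tau\partial_ty^\alpha+Ay^\alpha+\xi^\alpha-\kappa y^\alpha=\mu^\alpha+u,\tag{1.2}$$

$$\xi^\alpha=\alpha h'(y^\alpha)\ \text{ if }\alpha>0,\qquad \xi^0\in\partial I_{[-1,1]}(y^0).\tag{1.3}$$

Here $h(v)=(1+v)\ln(1+v)+(1-v)\ln(1-v)$, and $I_{[-1,1]}$ is the indicator function of $[-1,1]$. The value $\alpha=0$ gives the double obstacle potential, and we then omit the superscript. Our standing assumptions are:

**(A1)** $\tau>0$, $\kappa\ge0$, and $r>3/8$.

**(A2)** $y_0\in D(A)$ and $\|y_0\|_{L^\infty(\Omega)}<1$.

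**(A3)** $u\in\mathcal X:=H^1(0,T;H)\cap L^\infty(Q)$.

This is the model case of the error estimate and the optimality conditions of Colli, Gilardi and Sprekels [6]. In their notation, $A=B$, $\sigma=1/2$, $\varphi(\alpha)=\alpha$ and $f_2(v)=-\kappa v^2/2$. The classical viscous Cahn–Hilliard system corresponds to $r=1/2$.

It is shown in [6] that $y^\alpha\to y$ at the rate $\alpha^{1/2}$ in $C^0([0,T];H)\cap L^2(0,T;V)$. For the velocities, the result is

$$\partial_ty^\alpha\to\partial_ty\ \text{ weakly in }L^2(0,T;V),\qquad \int_Q\alpha h''(y^\alpha)|\partial_ty^\alpha|^2\le C.\tag{1.4}$$

We ask whether this convergence is strong, at least outside a small set of times. The answer depends on the dimension.

If $d\le2$ and $r\le1/2$, then $\partial_ty^\alpha\to\partial_ty$ strongly in $L^p(0,T;V)$ for every $p<2$ (Theorem 3.4). The exponent $p=2$ cannot be reached (Theorem 5.6(a)).

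If $d=3$, then for every smooth $y_0$ satisfying (A2) there are a control $u$, an interval $\mathcal I$, and $c_0>0$ such that every sequence $\alpha_n\searrow0$ satisfies

$$\limsup_{n\to\infty}\|\nabla\partial_t(y^{\alpha_n}-y)(t)\|_{L^2(\Omega)}\ge c_0\quad\text{for a.e. }t\in\mathcal I.\tag{1.5}$$

This is our main result, Theorem 5.6(b). In the dimension treated in [6], the convergence in (1.4) therefore cannot be improved even to convergence in measure with values in $V$, along any subsequence. The same example shows that the order $1/2$ in the auxiliary estimate $\|\partial_t(y^\alpha-y)\|_{L^2(Q)}\le C(\alpha|\ln\alpha|)^{1/2}$ of Proposition 3.1 is optimal, even in $L^1(\mathcal I';H)$ for any subinterval $\mathcal I'\subset\mathcal I$.

The idea is as follows. A point that reaches a pure phase with nonzero speed stops abruptly. If a set $K$ of positive volume does so, a finite part of $\|\partial_ty\|^2$ is lost. Diffusion does not account for this loss when the arrival time $s$ satisfies $|s(a)-s(a')|\le C|a-a'|^p$ on $K$ with $p>2$. In dimension three, such a function can still spread the volume of $K$ uniformly over a time interval. The logarithmic term tilts the arrival time by an amount of order $\alpha$. This creates fronts of width $\alpha$ and speed $1/\alpha$, which carry the gradient energy in (1.5).

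We comment on related work. The double obstacle model was analyzed in [3], and the use of deep quench approximations in optimal control goes back to [4]. Error estimates of order $\alpha^{1/2}$ for the order parameter were obtained for other systems in [5, 10]. We know of no earlier result that decides whether the convergence in (1.4) is strong.

For the scalar parabolic obstacle problem, the known results say that jumps of the velocity are rare. In one dimension, the velocity is continuous for almost every time [2]. For the supercooled Stefan problem, where the forcing is constant, Engelstein, Kim and Munoz [8] show in every dimension that the free boundary jumps only at a zero-dimensional set of times. Our example shows a different behavior for Hölder continuous forcing in dimension three.

Several ingredients are borrowed. The arrival time is a positive-volume version of the examples of Whitney [16] and Grinberg [11]. The defect measure is modeled on that of Duchon and Robert [7], and a connection between Sard-type properties and anomalous dissipation is known for passive scalars [1]. The time-shift argument in Proposition 3.1 adapts ideas from the error analysis of the implicit Euler scheme [13, 14].

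Section 2 recalls the results of [6] and prepares some linear estimates. Section 3 contains the convergence results. The control is constructed in Section 4, and the lower bounds are proved in Section 5.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, $B_\rho$ for the ball of radius $\rho$ about the origin, and $\mathbf e$ for the first unit vector. We also set

$$z^\alpha:=\partial_ty^\alpha,\qquad G_\alpha(t):=\|\nabla(z^\alpha-z)(t)\|.$$

## 2 The state system and auxiliary results

Let $\mathcal S_\alpha(u):=y^\alpha$. We use the following facts from [6, Thms. 3.1, 3.3, 3.5 and Rems. 3.2, 3.4, 5.3]. They are stated there for $d=3$. The dimension enters only through Sobolev embeddings, which also hold for $d\le2$.

The system has a solution, and $y^\alpha$ is unique. For $\alpha>0$, we have $\|y^\alpha\|_{L^\infty(Q)}<1$, and the equations hold almost everywhere. Uniformly for $0<\alpha\le1$ and for $u$ in bounded subsets of $\mathcal X$,

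$$\|y^\alpha\|_{W^{1,\infty}(0,T;H)\cap H^1(0,T;V)}+\|\mu^\alpha\|_{L^\infty(0,T;D(A^{2r}))}+\int_Q\alpha h''(y^\alpha)|z^\alpha|^2\le C.\tag{2.1}$$

Finally, (1.4) holds, and for $0\le\alpha<1$,

$$\|\mathcal S_\alpha(u_1)-\mathcal S_0(u_2)\|_{C^0([0,T];H)}\le C\big(\alpha^{1/2}+\|u_1-u_2\|_{L^2(Q)}\big).\tag{2.2}$$

Since $D(A^{2r})\subset L^\infty(\Omega)$, there is a common bound $k$ for $|\mu^\alpha+u+\kappa y^\alpha|$ and $|h'(y_0)|$. Define $c_\alpha$ by $\alpha h'(c_\alpha)=k$. Testing (1.2) by $(y^\alpha-c_\alpha)^+$ and by $(y^\alpha+c_\alpha)^-$ gives $|y^\alpha|\le c_\alpha$. Hence

$$\|\xi^\alpha\|_{L^\infty(Q)}+\|y^\alpha\|_{L^\infty(0,T;H^2(\Omega))}\le C.\tag{2.3}$$

In particular, the states form a relatively compact subset of $C^0(\overline Q)$. Passing to the limit, we obtain (1.1)–(1.3) almost everywhere, and (2.3), also for $\alpha=0$. Since $z=0$ a.e. on $\{|y|=1\}$, we have $\xi z=0$ a.e. in $Q$.

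Let $P$ equal $A^{-2r}$ on functions with zero mean and vanish on constants. Put

$$M:=\tau I+P,\qquad J:=(I+\tau A^{2r})^{-1},\qquad \|v\|_M^2:=(Mv,v).$$

Then $M(I-J)v=\tau(v-\operatorname{mean}v)$. Elimination of $\mu^\alpha$ turns the two equations into the equivalent equation

$$\tau z^\alpha+(I-J)\big((A-\kappa)y^\alpha+\xi^\alpha-u\big)=0.\tag{2.4}$$

Thus $z^\alpha$ has zero mean, and

$$\big(Mz^\alpha+(A-\kappa)y^\alpha+\xi^\alpha-u,v\big)=0\quad\text{for all }v\in H\text{ with zero mean}.\tag{2.5}$$

The function $y(t)$ is continuous and its mean lies in $(-1,1)$. Hence $\xi(t)$ vanishes on some ball. Since (2.4) determines $\xi(t)$ up to a constant, $\xi$ is unique. It follows that whenever $0\le\alpha_n\to0$ and $u_n\to u$ in $\mathcal X$, the corresponding solutions satisfy

$$y_n\to y\ \text{ in }C^0(\overline Q),\qquad \xi_n\to\xi\ \text{ weakly-star in }L^\infty(Q).\tag{2.6}$$

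We now introduce the solution operators $\mathcal Gf:=\phi$ and $\mathcal Hf:=v$ of the linear problems

$$\tau\partial_t\phi+A\phi=f,\qquad \tau\partial_tv+(I-J)(A-\kappa)v=(I-J)f,\qquad \phi(0)=v(0)=0.$$

Fix $q:=16$. Let $\mathcal Y$ be the space of functions on $[0,T]$ that are bounded with values in $C^3(\overline\Omega)$ and Lipschitz continuous with values in $C^1(\overline\Omega)$. We abbreviate $L^\infty(0,T;X)$ by $L^\infty(X)$.

**Lemma 2.1.** *We have $\mathcal H=(I+\mathcal K)\mathcal G$ with a linear operator $\mathcal K$ satisfying*

$$\|\mathcal K\phi\|_{L^\infty(C^1)}\le C\|\phi\|_{L^\infty(L^q)},\qquad \|\mathcal K\mathcal Gf\|_{\mathcal Y}\le C\|f\|_{L^\infty(L^q)}.\tag{2.7}$$

*Moreover, $\mathcal H$ is bounded from $L^q(Q)$ into $C^0([0,T];C^1(\overline\Omega))\cap C^{0,3/4}([0,T];C^0(\overline\Omega))$.*

*Proof.* Let $X^a$, $a\in\mathbb R$, be the scale of spaces with norms $\|(I+A)^{a/2}\cdot\|_{L^q}$. Then $X^{5/4}\subset C^1(\overline\Omega)$ and $X^{13/4}\subset C^3(\overline\Omega)$.

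On $L^q(\Omega)$, the operator $P$ is compact and $M$ is injective, so $M$ is invertible. Therefore $J=\operatorname{mean}+PM^{-1}$ maps $X^a$ into $X^{a+4r}$. Thus $L:=\tau^{-1}(I-J)(A-\kappa)$ is a lower-order perturbation of $\tau^{-1}A$, and $-L$ generates an analytic semigroup on every $X^a$. For $0\le\theta\le1$, the norm of $e^{-tL}:X^a\to X^{a+2\theta}$ is at most $Ct^{-\theta}$.

Substitution into the equation for $v$ shows that $\mathcal H=(I+\mathcal K)\mathcal G$ with

$$\mathcal K\phi(t):=-J\phi(t)+\int_0^te^{-(t-t')L}\Big(LJ+\frac\kappa\tau(I-J)\Big)\phi(t')\,dt'.$$

The operator in parentheses maps $X^a$ into $X^{a+b-2}$, where $b:=\min\{4r,2\}>3/2$. Hence $\mathcal K$ maps $L^\infty(X^a)$ into $L^\infty(X^{a+3/2})$. Since it commutes with time translations, it acts in the same way on functions that are Hölder or Lipschitz continuous in time and vanish at $t=0$.

The operator $\mathcal G$ maps $L^\infty(X^0)$ into $L^\infty(X^{7/4})\cap W^{1,\infty}(0,T;X^{-1/4})$, which gives (2.7). The last assertion holds for $\mathcal G$ by maximal $L^q$ regularity and the parabolic Sobolev embedding [12], and therefore for $\mathcal H$. ∎

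Next, we split off from $\mathcal H$ a nonnegative kernel with a small domain of influence. Choose coordinates and $\rho_0>0$ such that $\overline B_{3\rho_0}\subset\Omega$. Let $\Gamma$ be the fundamental solution of $\tau\partial_t-\Delta$ in $\mathbb R^d$, extended by zero to $t\le0$. Take a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and set

$$\Gamma_1(x,t):=\chi(|x|^{9/4}/t)\,\chi(|x|/\rho_0)\,\Gamma(x,t).$$

Then

$$0\le\Gamma_1\le\Gamma,\qquad \operatorname{supp}\Gamma_1\subset\{|x|^{9/4}\le t\}.\tag{2.8}$$

Below, $*$ denotes space-time convolution, and functions on $Q$ are extended by zero.

**Lemma 2.2.** *Let $f\in L^\infty(Q)$ vanish for $|x|\ge\rho_0$. Then $\mathcal Rf:=\mathcal Hf-\Gamma_1*f$ satisfies*

$$\|\mathcal Rf\|_{\mathcal Y}\le C\|f\|_{L^\infty(L^q)},\qquad \|\mathcal Rf\|_{L^\infty(C^1)}\le C\|\mathcal Gf\|_{L^\infty(L^q)}.\tag{2.9}$$

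*Proof.* Where $\Gamma\ne\Gamma_1$, we have $|x|\ge\rho_0/2$ or $|x|^2/t\ge\frac12t^{-1/9}$. Hence all derivatives of $\Gamma-\Gamma_1$ tend to zero as $t\searrow0$, and this function is smooth on $\mathbb R^{d+1}$. Thus $(\tau\partial_t-\Delta)\Gamma_1$ is the sum of the Dirac mass and a smooth function $R$ supported in $\{|x|\le\rho_0,\ t\ge0\}$.

The function $\Gamma_1*f$ vanishes near $\partial\Omega$, so it equals $\mathcal G(f+R*f)$. Consequently,

$$\mathcal Rf=\mathcal K\mathcal Gf-\mathcal G(R*f).$$

The function $R*f$ vanishes for $|x|\ge2\rho_0$. For $|x|\le2\rho_0$, integration by parts gives $R*f=((\tau\partial_t-\Delta)R)*\mathcal Gf$. Hence $\|R*f\|_{L^\infty(X^4)}\le C\|\mathcal Gf\|_{L^1(Q)}$, and the same bound holds for $\|\mathcal G(R*f)\|_{\mathcal Y}$. Now apply (2.7). ∎

All these operators are causal, so the estimates hold on shorter time intervals with the same constants.

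## 3 Convergence of the velocities

We begin with an estimate that is valid in all three dimensions.

**Proposition 3.1.** *Assume (A1)–(A3). For small $\alpha>0$,*

$$\|z^\alpha-z\|_{L^2(Q)}^2\le C\alpha|\ln\alpha|.$$

*Proof.* Put $\varepsilon:=\alpha|\ln\alpha|$ and $e:=y^\alpha-y$. We have $|h'|\le C|\ln\alpha|$ on $[-1+\alpha,1-\alpha]$, and $h$ oscillates by at most $C\varepsilon$ on each of the two remaining intervals. Thus

$$\alpha\int_\Omega|h(v_1)-h(v_2)|\le C\varepsilon(\|v_1-v_2\|+\varepsilon)\quad\text{if }|v_1|,|v_2|\le1.\tag{3.1}$$

By convexity, $(\xi^\alpha-\xi,e)\ge-C\varepsilon(\|e\|+\varepsilon)$. We test the difference of the equations (2.5) by $e$ and apply Gronwall's lemma. This gives

$$\|e\|_{C^0([0,T];H)\cap L^2(0,T;V)}\le C\varepsilon,\qquad \sup_{t\le T}\int_0^t(\xi^\alpha-\xi,e)\le C\varepsilon^2.\tag{3.2}$$

Convexity, (2.1), (3.1) and (3.2) also yield

$$(\xi^\alpha(t),y(t+\varepsilon)-y^\alpha(t))\le C\varepsilon^2,\qquad (\xi(t),y^\alpha(t+\varepsilon)-y(t))\le0.$$

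Moreover, $(\xi,z)=0$, and $\big|\int_t^{t+\varepsilon}(\xi^\alpha,z^\alpha)\big|\le C\varepsilon^2$ by (3.1). Let $\iint$ denote integration over $0<t<T-\varepsilon$, $t<t'<t+\varepsilon$. Adding these relations and using (3.2), we obtain

$$\iint\Big[(\xi^\alpha(t)-\xi(t'),z(t'))+(\xi(t)-\xi^\alpha(t'),z^\alpha(t'))\Big]\le C\varepsilon^2.$$

Now insert (2.5). By (2.1) and (3.2), the terms containing $A-\kappa$ or $u$ are $O(\varepsilon^2)$. The terms containing $M$ equal

$$\frac12\iint\Big[\|z(t')-z^\alpha(t)\|_M^2+\|z^\alpha(t')-z(t)\|_M^2+g(t')-g(t)\Big],$$

where $g:=\|z\|_M^2+\|z^\alpha\|_M^2$. Since $g$ is bounded, $\iint(g(t')-g(t))=O(\varepsilon^2)$. Hence $\iint\|z(t')-z^\alpha(t)\|^2\le C\varepsilon^2$.

The same computation with $(y,\xi)$ in place of $(y^\alpha,\xi^\alpha)$ gives $\iint\|z(t')-z(t)\|^2\le C\varepsilon^2$. Thus $\int_0^{T-\varepsilon}\|z^\alpha-z\|^2\le C\varepsilon$. The remaining time interval is covered by (2.1). ∎

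The two quantities in (1.4) combine into

$$D_\alpha(t):=G_\alpha(t)^2+\int_\Omega\alpha h''(y^\alpha(t))|z^\alpha(t)|^2.$$

**Proposition 3.2.** *Assume (A1)–(A3). As $\alpha\searrow0$, the measures $D_\alpha\,dt$ converge weakly-star on $(0,T)$ to the finite nonnegative measure*

$$\mathcal D:=-\frac12\frac d{dt}\|z\|_M^2-\|\nabla z\|^2+(\kappa z+\partial_tu,z).\tag{3.3}$$

*Proof.* For $\alpha>0$, we have $\xi^\alpha\in H^1(0,T;H)$. By (2.4), $z^\alpha\in H^1(0,T;V^*)\cap L^2(0,T;V)$. We may therefore differentiate (2.5) and test by $z^\alpha$:

$$\frac12\frac d{dt}\|z^\alpha\|_M^2+\|\nabla z^\alpha\|^2+\int_\Omega\alpha h''(y^\alpha)|z^\alpha|^2=(\kappa z^\alpha+\partial_tu,z^\alpha).$$

Proposition 3.1 and (1.4) give convergence in the sense of distributions, and $D_\alpha\ge0$ is bounded in $L^1(0,T)$. ∎

We call $\mathcal D$ the *anomalous dissipation*. It depends only on the double obstacle solution and its data. To study it in low dimensions, we need an $L^1$ bound for $\partial_t\xi^\alpha$.

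**Lemma 3.3.** *Assume (A1)–(A3) and $r\le1/2$. Then $\|\partial_t\xi^\alpha\|_{L^1(Q)}\le C$ for small $\alpha>0$.*

*Proof.* Put $f:=\partial_t\xi^\alpha=\alpha h''(y^\alpha)z^\alpha$. Differentiation of (2.4) gives

$$\tau\partial_tz^\alpha+Az^\alpha+f-Jf=JAz^\alpha+(I-J)(\kappa z^\alpha+\partial_tu).\tag{3.4}$$

The right-hand side is bounded in $L^2(Q)$, because $JA$ maps $V$ into $H$. Since $2r\le1$, the semigroup $e^{-tA^{2r}}$ is subordinate to the heat semigroup, and so $J$ preserves positivity.

By (2.6), we can cover $[0,T]$ by finitely many intervals $\mathcal I'$, each of which comes with a ball $B\subset\Omega$ and a number $\delta>0$ such that $|y^\alpha|\le1-\delta$ on $B\times\mathcal I'$ for small $\alpha$. Fix one of them, and choose $g\in C_c^\infty(B)$ with mean value $1$ over $\Omega$. Set $\theta:=\tau^{-1}M(1-g)+c$, with $c$ so large that $\theta\ge0$. Then $\theta$ is smooth and $\theta-J\theta=1-g$.

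We test (3.4) by $\theta\tanh(nz^\alpha)$, integrate over $\mathcal I'$, and let $n\to\infty$. The functions $f$ and $z^\alpha$ have the same sign, and $\int_\Omega\theta|Jf|\le\int_\Omega|f|J\theta$. Using (2.1), we obtain

$$\int_{\mathcal I'}\int_\Omega(1-g)|f|\le C.$$

On $B\times\mathcal I'$ we have $|f|\le C|z^\alpha|$, and the assertion follows. ∎

**Theorem 3.4.** *Assume (A1)–(A3), $r\le1/2$, and $d\le2$. Then $\mathcal D$ is singular with respect to Lebesgue measure, $D_\alpha\to0$ in measure, and*

$$y^\alpha\to y\quad\text{strongly in }W^{1,p}(0,T;V)\ \text{ for every }p\in[1,2).$$

*Proof.* Let $\nu$ be a weak-star limit point on $[0,T]$ of the measures $\|\partial_t\xi^\alpha(t)\|_{L^1(\Omega)}\,dt$. By lower semicontinuity, $\|\xi(t)-\xi(t')\|_{L^1(\Omega)}\le\nu([t',t])$ for all Lebesgue points $t'<t$ of $\xi$.

Almost every $\bar t\in(0,T)$ has the following properties:

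- It is a Lebesgue point, in the quadratic mean, of $z\in L^2(0,T;V)$ and of $\xi,\partial_tu\in L^2(0,T;H)$.
- The relations (2.4) and $\xi z=0$ hold at $\bar t$.
- $\nu([\bar t-\delta,\bar t+\delta])=O(\delta)$ as $\delta\searrow0$.

Fix such a time. Write $\bar z:=z(\bar t)$ and $\bar\xi:=\xi(\bar t)$, and let $\langle\cdot\rangle_\delta$ denote the average over $|t-\bar t|<2\delta$. We claim that

$$\big\langle\|z-\bar z\|^2\big\rangle_\delta=o(\delta),\qquad \big\langle|(\xi,\bar z)|\big\rangle_\delta=o(\delta).\tag{3.5}$$

By (2.4),

$$\tau(z(t)-\bar z)=-(I-J)\Big(\xi(t)-\bar\xi+\int_{\bar t}^t\big((A-\kappa)z-\partial_tu\big)\Big).$$

For $|t-\bar t|<2\delta$, the difference $\xi(t)-\bar\xi$ is $O(\delta)$ in $L^1(\Omega)$, and the integral is $O(\delta)$ in $V^*$.

We split frequencies as in the proof of Nash's inequality. For $0<\theta\le1$, the operator $e^{-\theta A}$ has norm at most $C\theta^{-1/2}$ from $V^*$ to $H$. From $L^1(\Omega)$ to $H$, its norm is at most $C\theta^{-d/4}\le C\theta^{-1/2}$. This is the only place where $d\le2$ is used. Since $\|v-e^{-\theta A}v\|^2\le\theta\|\nabla v\|^2$, we get

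$$\big\langle\|z-\bar z\|^2\big\rangle_\delta\le C\delta^2/\theta+2\theta\big\langle\|\nabla(z-\bar z)\|^2\big\rangle_\delta.$$

Take $\theta=n\delta$, let $\delta\searrow0$, and then let $n\to\infty$. This proves the first part of (3.5).

For the second part, we use $\bar\xi\bar z=0$ on $\{|\bar z|\le\varepsilon\}$ and $\xi(t)z(t)=0$ on $\{|\bar z|>\varepsilon\}$. For every $\varepsilon>0$, this gives

$$|(\xi(t),\bar z)|\le\varepsilon\|\xi(t)-\bar\xi\|_{L^1(\Omega)}+\varepsilon^{-1}\|\xi\|_{L^\infty(Q)}\|z(t)-\bar z\|^2,$$

and (3.5) follows.

Now take $v=\bar z$ in (2.5), differentiate in time, and add the result to (3.3):

$$\mathcal D=\frac d{dt}\Big[(\xi,\bar z)-\frac12\|z-\bar z\|_M^2\Big]-(\nabla z,\nabla(z-\bar z))+(\kappa z+\partial_tu,z-\bar z).$$

Test this identity with a nonnegative cutoff that equals $1$ for $|t-\bar t|\le\delta$, vanishes for $|t-\bar t|\ge2\delta$, and has derivative $O(1/\delta)$. By (3.5), $\mathcal D([\bar t-\delta,\bar t+\delta])=o(\delta)$. Hence $\mathcal D$ is singular.

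Consequently, there are compact sets $F\subset(0,T)$ with $\mathcal D(F)=0$ whose complements have arbitrarily small length. By Proposition 3.2, $\int_FD_\alpha\to0$. Thus $D_\alpha\to0$ in measure. Since $G_\alpha$ is bounded in $L^2(0,T)$, it tends to zero in $L^p(0,T)$ for $p<2$. ∎

## 4 A control with prescribed arrival times

From now on, we assume (A1), (A2) and

**(A4)** $y_0\in C^\infty(\overline\Omega)$.

We fix $t_0\in(0,T)$. It is convenient to work with the distance $w=1-y$ from the upper obstacle.

### The arrival time

For $d\le2$, we simply put $K_0:=[0,1]^d$ and $s_0:=0$.

For $d=3$, let $F_0\subset[0,1]$ be the Cantor set whose intervals of generation $k\ge0$ have length $2^{-k}\frac{k+2}{2k+2}$, the two children of each interval being placed at its ends. Then $|F_0|=1/2$. The gap between the children of an interval of generation $k$ has length $2^{-k}/(2(k+1)(k+2))$.

Let $\epsilon_k(X)\in\{0,1\}$, $k\ge1$, be the left-right address of $X\in F_0$. Put $g_0(X):=\sum_k\epsilon_k(X)8^{-k}$, and define

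$$K_0:=F_0^3,\qquad s_0(X):=g_0(X_1)+2g_0(X_2)+4g_0(X_3).$$

The function $s_0$ is nondecreasing in $X_1$. The $8^k$ cells of $K_0$ of generation $k$ have equal volume, and they can be numbered so that $s_0$ maps the cell with index $n\in\{0,\dots,8^k-1\}$ onto $[n8^{-k},(n+1)8^{-k}]$. Hence $s_0$ pushes the volume on $K_0$ forward to $1/8$ times Lebesgue measure on $[0,1]$.

If the last common cell of $X$ and $X'$ has generation $k$, then $|s_0(X)-s_0(X')|\le8^{-k}$, while $|X-X'|$ is at least the gap length above. Thus, in every dimension,

$$|s_0(X)-s_0(X')|\le C_p|X-X'|^p\quad\text{on }K_0,\ \text{ for every }p\in(2,3).\tag{4.1}$$

For functions on $\overline B_3\times[0,1]$, we put

$$[\Psi]:=\sup_\theta\|\Psi(\cdot,\theta)\|_{C^3(\overline B_3)}+\|\partial_\theta\Psi\|_\infty.$$

**Lemma 4.1.** *There is a linear operator $\mathcal E$, defined on the functions with $[\Psi]<\infty$, with the following properties. The function $\mathcal E\Psi$ is supported in $\overline B_3$ and has zero integral. It satisfies $\|\mathcal E\Psi\|_{C^{2,\gamma}(\mathbb R^d)}\le C_\gamma[\Psi]$ for every $\gamma\in(0,1)$, and*

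$$D^\beta\mathcal E\Psi(X)=(D_X^\beta\Psi)(X,s_0(X))\quad\text{for }X\in K_0,\ |\beta|\le2.$$

*If $[\Psi_n]$ is bounded and $\Psi_n\to0$ pointwise, then $\mathcal E\Psi_n\to0$ in $C^2$.*

*Proof.* We use Whitney's extension theorem in the form [15, Ch. VI, Thm. 4]. Suppose that a family $(f_\beta)_{|\beta|\le2}$ on $K_0$ is bounded by $N$ and that its Taylor remainders are bounded by $N|X-X'|^{p-|\beta|}$, where $2<p<3$. Then it is the family of derivatives on $K_0$ of a function with $C^{2,p-2}$ norm at most $CN$. The extension operator is linear and independent of $p$.

Take $f_\beta(X):=(D_X^\beta\Psi)(X,s_0(X))$. By interpolation,

$$\|\Psi(\cdot,\theta)-\Psi(\cdot,\theta')\|_{C^j}\le C[\Psi]\,|\theta-\theta'|^{1-j/3},\qquad j=0,1,2.$$

Since $p(1-j/3)\ge p-j$, Taylor's formula and (4.1) verify the hypothesis with $N=C_p[\Psi]$. We multiply the extension by a cutoff that equals $1$ on $B_2$ and is supported in $B_3$. We then correct the integral with a fixed bump supported in $B_3\setminus\overline B_2$.

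In the last assertion, the families tend to zero uniformly, by the Arzelà–Ascoli theorem. Since their constants $N$ for $p=11/4$ stay bounded, their constants for $p=5/2$ tend to zero. ∎

### A reference trajectory

**Lemma 4.2.** *There is $y^*\in C^\infty(\overline Q)$ with $y^*(0)=y_0$, zero normal derivative, and constant mean value, which has the following properties.*

*(i) The function $w^*:=1-y^*$ satisfies $0<w^*<2$ on $\overline\Omega\times[0,t_0]$ except at $(0,t_0)$. In a cylindrical neighborhood $U$ of that point, $w^*=|x|^4+t_0-t$.*

*(ii) Let $b^*:=h'(y^*)$ for $t<t_0$ and $b^*:=0$ otherwise. Then $b^*\in L^q(Q)$, and*

$$\mathcal Hb^*(0,t_0)=1,\qquad \nabla\mathcal Hb^*(0,t_0)=\mathbf e.$$

*Proof.* Choose a smooth function $y_1$ with the mean value of $y_0$ that is constant near $\partial\Omega$, equals $1-|x|^4$ near $0$, and takes values in $(-1,1)$ for $x\ne0$. Choose $v_1\in C_c^\infty(\Omega)$ with zero mean and $v_1=1$ near $0$. Interpolating convexly from $y_0$ to $y_1+(t-t_0)v_1$ shortly before $t_0$, we obtain (i). Then $|b^*|\le C+|\ln(t_0-t)|$ for $t<t_0$, so $b^*\in L^q(Q)$.

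To achieve (ii), fix $0\le\zeta\in C_c^\infty(0,t_0)$ with $\zeta\ne0$. Let $g$ be a finite linear combination of nonconstant eigenfunctions of $A$. For $t<t_0$, replace $y^*$ by

$$(h')^{-1}\big(h'(y^*)+\zeta(t)g+c(t)\big),$$

where $c(t)$ restores the mean value. By the implicit function theorem, $c$ is smooth, and it vanishes where $\zeta$ does. Thus (i) is preserved.

Since $\mathcal Hc=0$, the function $\mathcal Hb^*(t_0)$ changes by $\mathcal H(\zeta g)(t_0)$. The map $g\mapsto\mathcal H(\zeta g)(t_0)$ multiplies each nonconstant eigenfunction by a positive number. The span of these eigenfunctions approximates, in $C^1(\overline\Omega)$, every function in $C_c^\infty(\Omega)$ with zero mean. Hence the changes of the value and the gradient at $0$ form a dense linear subspace of $\mathbb R^{1+d}$, that is, the whole space. ∎

### The fixed point argument

Let $R_0:=3C_{1/2}$, with the constant from Lemma 4.1. Let $\mathcal B$ be the set of functions $\tilde\psi$ supported in $\overline B_3$, with zero integral and $\|\tilde\psi\|_{C^{2,1/2}}\le R_0$. This set is convex and compact in $C^2$.

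Fix $\vartheta\in C^\infty([0,T];[0,1])$ with $\vartheta(0)=0$ and $\vartheta=1$ on $[t_0/2,T]$. For small $\lambda>0$ and $\tilde\psi\in\mathcal B$, we put

$$\psi(x):=\lambda^3\tilde\psi(x/\lambda),\qquad w^\psi:=w^*+\vartheta\psi,\qquad u^\psi:=-M\partial_tw^\psi+(A-\kappa)(1-w^\psi).$$

Thus $1-w^\psi$ solves (2.4) with the control $u^\psi$ and without the term $\xi^\alpha$. Consequently, $w^\alpha:=1-\mathcal S_\alpha(u^\psi)$ satisfies

$$w^\alpha=w^\psi+\mathcal H\xi^\alpha\qquad(\alpha\ge0).\tag{4.2}$$

We work on $Q_\lambda:=\Omega\times(0,T_\lambda)$, where $T_\lambda:=t_0+2\lambda^3$. Until $\lambda$ is fixed in Section 5, the symbol $o(1)$ denotes quantities that tend to zero as $\lambda\searrow0$, uniformly in $\tilde\psi\in\mathcal B$ and $0\le\alpha\le\lambda$. Constants are independent of these parameters.

The control $u^\psi$ differs by $o(1)$ in $\mathcal X$ from the control belonging to $\psi=0$. By uniqueness, the double obstacle state for the latter equals $y^*$ up to time $t_0$. Hence (2.6) gives $w^\alpha=w^*+o(1)$ uniformly on $\overline Q_\lambda$. In particular, $w^\alpha\le2-c$ there, and there is $\varrho=\varrho(\lambda)\ge4\lambda$ with $\varrho\to0$ such that

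$$\{w^\alpha\le2\alpha^3\}\cap\overline Q_\lambda\subset Z:=B_\varrho\times[t_0-\varrho^2,T_\lambda].$$

On $Q_\lambda$, we split

$$\xi^\alpha=\eta^\alpha+\alpha b^\alpha,\qquad \eta^\alpha:=\xi^\alpha\,\mathbf 1_{\{w^\alpha\le2\alpha^3\}}\ge0.$$

For $\alpha=0$, this means $\eta^0=\xi$, and we put $b^0:=0$. Both $\eta^\alpha$ and $b^\alpha$ are set to zero after $T_\lambda$. By (4.2), (2.3) and Lemma 2.2,

$$W^\alpha:=w^\alpha-\Gamma_1*\eta^\alpha=w^\psi+\alpha\mathcal Hb^\alpha+\mathcal R\eta^\alpha,\qquad \|\mathcal R\eta^\alpha\|_{\mathcal Y}=o(1).\tag{4.3}$$

Note that $W^\alpha\le w^\alpha$. Finally, we set

$$K:=\lambda K_0,\qquad s(a):=t_0+\lambda^3s_0(a/\lambda)\quad\text{for }a\in K.$$

**Proposition 4.3.** *For every small $\lambda$, there is $\tilde\psi\in\mathcal B$ such that $W=W^0$ satisfies*

$$D_x^\beta W(a,s(a))=0\quad\text{for all }a\in K,\ |\beta|\le2.\tag{4.4}$$

*The control $u^\psi$ belongs to $C^\infty([0,T];C^{0,\gamma}(\overline\Omega))$ for every $\gamma\in(0,1)$.*

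*Proof.* Given $\tilde\psi\in\mathcal B$, define

$$\Psi(X,\theta):=\lambda^{-3}(w^*+\mathcal R\xi)(\lambda X,t_0+\lambda^3\theta).$$

The contribution of $w^*$ is $\lambda|X|^4-\theta$.

For $t<t_0-R_0\lambda^3$, we have $0<w^\psi<2$. By uniqueness, $w=w^\psi$ and $\xi=0$ at these times. The Lipschitz bound in (4.3) therefore gives $|\mathcal R\xi|\le o(1)\lambda^3$ on $Q_\lambda$. The rescaling leaves third space derivatives and the time derivative unchanged. Hence $[\Psi+\theta]=o(1)$, so that $[\Psi]\le3$ for small $\lambda$. Thus the map $\tilde\psi\mapsto-\mathcal E\Psi$ sends $\mathcal B$ into itself.

This map is continuous in $C^2$. Indeed, if $\tilde\psi_n\to\tilde\psi$ in $C^2$, then the controls converge in $\mathcal X$. By (2.6), the functions $\mathcal R\xi_n=w_n-w^{\psi_n}-\Gamma_1*\xi_n$ converge pointwise to $\mathcal R\xi$, and the last assertion of Lemma 4.1 applies.

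Schauder's theorem provides a fixed point. Since $W=w^*+\mathcal R\xi+\psi$ on $Z$, it satisfies (4.4). It lies in the range of $\mathcal E$, and hence in $C^{2,\gamma}$ for every $\gamma<1$. This gives the regularity of $u^\psi$. ∎

## 5 Failure of strong convergence

We use the control from Proposition 4.3. The first two lemmas show that the deep quench approximation lifts and tilts $W$ by an amount of order $\alpha$.

**Lemma 5.1.** *For $0<\alpha\le\lambda$, we have $\|b^\alpha-b^*\|_{L^q(Q)}=o(1)$.*

*Proof.* For every $\delta>0$, $b^\alpha=b^*+o(1)$ uniformly on $\overline\Omega\times[0,t_0-\delta]$. It therefore suffices to bound $b^\alpha$ in $L^p(Q)$ with $p:=2q$.

Write $v:=w^\alpha$. We have $|\alpha b^\alpha|\le C\alpha|\ln\alpha|$, so $\xi^\alpha=o(1)$ in $L^\infty(0,T_\lambda;L^q(\Omega))$. By (4.2) and (2.7),

$$(\tau\partial_t-\Delta)v=(\tau\partial_t-\Delta)w^*+\eta^\alpha+o(1)\quad\text{in }L^\infty(Q_\lambda).$$

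In $U$, we have $(\tau\partial_t-\Delta)w^*\le-\tau$. Hence there is a fixed $\delta_0\in(0,1)$ such that, for small $\lambda$,

$$(\tau\partial_t-\Delta)v\le-\tau/2\quad\text{a.e. on }\{2\alpha^3<v<\delta_0\}\cap Q_\lambda.\tag{5.1}$$

By maximal regularity, $D^2v$ is bounded in $L^p(Q_\lambda)$. Since $v$ has a positive minimum and zero normal derivative, integration by parts gives

$$\int_\Omega\frac{|\nabla v|^{2p}}{v^p}=\frac1{p-1}\int_\Omega v^{1-p}\operatorname{div}\big(|\nabla v|^{2p-2}\nabla v\big)\le C\int_\Omega\Big(\frac{|\nabla v|^2}v\Big)^{p-1}|D^2v|.$$

Thus $|\nabla v|^2/v$ is bounded in $L^p(Q_\lambda)$ as well.

Put $\Lambda:=(\ln(\delta_0/v))^+$ and $\theta_j:=\min\{1,j(v-2\alpha^3)^+\}$, and test (5.1) by $\theta_j\Lambda^p$. The time derivative contributes a bounded term, because $|\ln|^p$ is integrable near zero. The term containing $\nabla\theta_j$ has a favorable sign. We obtain

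$$\frac\tau2\int_{Q_\lambda}\theta_j\Lambda^p\le C+p\int_{Q_\lambda}\theta_j\Lambda^{p-1}\frac{|\nabla v|^2}v.$$

Young's inequality and the limit $j\to\infty$ bound $\Lambda\mathbf 1_{\{v>2\alpha^3\}}$ in $L^p(Q_\lambda)$. Since $|b^\alpha|\le(C+\Lambda)\mathbf 1_{\{v>2\alpha^3\}}$, the proof is complete. ∎

**Lemma 5.2.** *For small $\lambda$ and $0<\alpha\le\lambda$, we have $\|w^\alpha-w\|_{L^\infty(Q_\lambda)}\le C\alpha$. Moreover, uniformly on $Z$,*

$$W^\alpha-W=\alpha(1+o(1)),\qquad \nabla(W^\alpha-W)=\alpha(\mathbf e+o(1)).$$

*Proof.* All norms are taken over $Q_\lambda$. Put $f:=\eta^\alpha-\xi$ and $\phi:=\mathcal Gf$. Then

$$w^\alpha-w=\phi+E,\qquad E:=\alpha\mathcal Hb^\alpha+\mathcal K\phi.$$

Let $k:=\|E\|_\infty+2\alpha^3$. Where $\phi>k$, we have $w^\alpha>2\alpha^3$, so $f=-\xi\le0$. Where $\phi<-k$, we have $w>w^\alpha>0$, so $f=\eta^\alpha\ge0$. Testing the equation for $\phi$ by $(\phi-k)^+$ and $(\phi+k)^-$ gives $|\phi|\le k$.

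The source $f$ vanishes outside $Z$. Let $\zeta$ be a cutoff with $\zeta=0$ on $B_\varrho$, $\zeta=1$ outside $B_{2\varrho}$, and $|\nabla\zeta|\le C/\varrho$. Testing by $\zeta^2\phi$ gives

$$\frac\tau2\|\zeta\phi(t)\|^2\le\int_{t_0-\varrho^2}^{T_\lambda}\int_\Omega\phi^2|\nabla\zeta|^2\le Ck^2\varrho^d.$$

Together with $|\phi|\le k$, this yields $\|\phi\|_{L^\infty(L^q)}\le Ck\varrho^{d/q}=o(1)k$.

Lemmas 2.1 and 5.1 now give $k\le C\alpha+o(1)k$. Hence $k\le C\alpha$, which proves the first assertion, and $\|\phi\|_{L^\infty(L^q)}=o(1)\alpha$.

Finally, $W^\alpha-W=\alpha\mathcal Hb^\alpha+\mathcal Rf$. By (2.9), the last term is $o(1)\alpha$ in $L^\infty(C^1)$. By Lemma 5.1, $\mathcal Hb^\alpha=\mathcal Hb^*+o(1)$ in $C^0([0,T];C^1(\overline\Omega))$. Since $Z$ shrinks to $(0,t_0)$, Lemma 4.2(ii) concludes the proof. ∎

By (4.3) and (4.4), there is $C_0$, independent of $\lambda$, such that

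$$W(a,s(a))=0,\qquad |\nabla W(x,s(a))|\le C_0|x-a|^{3/2}\quad\text{for }a\in K,\ x\in B_\varrho.\tag{5.2}$$

Put $\varepsilon_0:=1/100$. **We now fix $\lambda$** so small that $2C_0(2\varrho)^{1/4}\le1/4$ and that, on $Z$,

$$|\partial_tW+1|\le\varepsilon_0,\qquad |\partial_t\nabla W|\le\varepsilon_0,\tag{5.3}$$

$$|W^\alpha-W-\alpha|\le\varepsilon_0\alpha,\qquad |\nabla(W^\alpha-W)-\alpha\mathbf e|\le\varepsilon_0\alpha,\tag{5.4}$$

and $|\partial_t\mathcal R\eta^\alpha|\le\varepsilon_0$. From here on, constants may depend on $\lambda$, and $\alpha$ is small.

By Lemma 2.1, the time increments of $\alpha\mathcal Hb^\alpha$ are at most $C\alpha|t-t'|^{3/4}\le\frac18|t-t'|+C\alpha^4$. Therefore (4.3) gives

$$|W^\alpha(x,t)-W^\alpha(x,t')+t-t'|\le\tfrac14|t-t'|+\alpha^3\quad\text{on }Z.\tag{5.5}$$

From (5.2)–(5.4), we also obtain

$$|\nabla W^\alpha(x,t)-\alpha\mathbf e|\le4\varepsilon_0\alpha+C_0|x-a|^{3/2}\quad\text{for }a\in K,\ x\in B_\varrho,\ |t-s(a)|\le3\alpha.\tag{5.6}$$

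The next lemma is where the shape of the support of $\Gamma_1$ is used.

**Lemma 5.3.** *There is $C_1>0$ such that the following holds for every $\ell\ge1$ and all sufficiently small $\alpha\ge0$, depending on $\ell$. If $a\in K$, $|x-a|\le\ell\alpha$, $|t-s(a)|\le3\alpha$, and $W^\alpha(x,t)\ge-2\alpha^2$, then*

$$0\le w^\alpha(x,t)-W^\alpha(x,t)\le C_1\alpha^2.$$

*In particular, $w(a,s(a))=0$ for every $a\in K$.*

*Proof.* Consider a point $(x',t')$ that contributes to $(\Gamma_1*\eta^\alpha)(x,t)$. Then $(x',t')\in Z$, $W^\alpha(x',t')\le2\alpha^3$, and $|x-x'|^{9/4}\le t-t'$. By (5.6), for small $\alpha$,

$$W^\alpha(x',t)\ge-2\alpha^2-2\alpha|x-x'|-2C_0|x-x'|^{5/2}.$$

By the choice of $\lambda$, we have $2C_0|x-x'|^{5/2}\le\frac14(t-t')$. On the other hand, (5.5) gives

$$W^\alpha(x',t')-W^\alpha(x',t)\ge\tfrac34(t-t')-\alpha^3.$$

Hence $t-t'\le6\alpha^2+4\alpha|x-x'|$. By (2.3), (2.8), and parabolic scaling,

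$$(\Gamma_1*\eta^\alpha)(x,t)\le C\alpha^2\iint_{\{0<\theta\le6+4|X|\}}\Gamma(X,\theta)\,dX\,d\theta.$$

The integral is finite, because the mass of $\Gamma(\cdot,\theta)$ in $\{|X|\ge(\theta-6)/4\}$ decays exponentially in $\theta$. The last assertion is the case $\alpha=0$. ∎

Let $a\in K$ and $\alpha>0$. By (5.2)–(5.4), $W^\alpha(a,\cdot)$ is positive at $s(a)$ and negative at $s(a)+2\alpha$. Let $s^\alpha(a)$ be its first zero between these times. The function $s^\alpha$ is lower semicontinuous, hence measurable. Define $m$ by $\frac34m=2C_1+4$, put $\ell:=4m+1$, and set

$$\mathcal C_a:=(a+B_{\ell\alpha})\times\big(s^\alpha(a),s^\alpha(a)+m\alpha^2\big).$$

Each of these cylinders contains a front of the velocity.

**Lemma 5.4.** *There is $c>0$ such that $\int_{\mathcal C_a}|\nabla z^\alpha|\ge c\,\alpha^{d+1}$ for all $a\in K$ and all small $\alpha>0$.*

*Proof.* Put $t:=s^\alpha(a)$, $t':=t+m\alpha^2$, and

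$$v(x):=w^\alpha(x,t)-w^\alpha(x,t')=\int_t^{t'}z^\alpha(x,\cdot).$$

We have $W^\alpha(a,t)=0$. By (5.6), $|\nabla W^\alpha(\cdot,t)-\alpha\mathbf e|\le\alpha/10$ on $a+B_{\ell\alpha}$.

On $a+B_\alpha$, this gives $|W^\alpha(\cdot,t)|\le2\alpha^2$. By Lemma 5.3,

$$v\le w^\alpha(\cdot,t)\le(C_1+2)\alpha^2\quad\text{on }a+B_\alpha.$$

On $a+4m\alpha\mathbf e+B_\alpha$, we have $W^\alpha(\cdot,t)\ge2m\alpha^2$, and hence $W^\alpha(\cdot,t')\ge0$ by (5.5). On this ball, Lemma 5.3 and (5.5) yield

$$v\ge W^\alpha(\cdot,t)-W^\alpha(\cdot,t')-C_1\alpha^2\ge\big(\tfrac34m-1-C_1\big)\alpha^2=(C_1+3)\alpha^2.$$

The Poincaré inequality in $L^1(a+B_{\ell\alpha})$ gives $\int_{a+B_{\ell\alpha}}|\nabla v|\ge c\alpha^{d+1}$, and the assertion follows. ∎

The distribution of the fronts in time is described by

$$\rho_\alpha(t):=\alpha^{-2}\big|\{a\in K:\ 0<t-s^\alpha(a)<m\alpha^2\}\big|,\qquad \int_0^T\rho_\alpha=m|K|.$$

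In dimension three, they do not concentrate on a small set of times.

**Lemma 5.5.** *If $d=3$, then $\rho_\alpha$ is bounded in $L^2(0,T)$ as $\alpha\searrow0$.*

*Proof.* Let $\Sigma:=\{(a,a')\in K^2:|s^\alpha(a)-s^\alpha(a')|\le m\alpha^2\}$. Since $\int\rho_\alpha^2\le m\alpha^{-2}|\Sigma|$, we have to show that $|\Sigma|\le C\alpha^2$.

Suppose that $|s^\alpha(a)-s^\alpha(a')|\le2m\alpha^2$, and put $t:=s^\alpha(a)$. By (5.5), $|W^\alpha(a',t)|\le C\alpha^2$. The function $W^\alpha(\cdot,t)-W(\cdot,s(a))$ vanishes at $a$, and its gradient differs from $\alpha\mathbf e$ by at most $3\varepsilon_0\alpha$. Also, $W(a',s(a))=(1+\theta)(s(a')-s(a))$ for some $|\theta|\le\varepsilon_0$. Hence

$$\big|(1+\theta)(s(a')-s(a))+\alpha\,\mathbf e\cdot(a'-a)\big|\le3\varepsilon_0\alpha|a'-a|+C\alpha^2.\tag{5.7}$$

If $a'-a$ is parallel to $\mathbf e$, the two terms on the left have the same sign, because $s$ is nondecreasing in that direction. In this case, (5.7) implies $|a'-a|\le C\alpha$.

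Choose $k$ with $4^{-k-1}<\alpha\le4^{-k}$. For fixed $a$, the set $\{a':(a,a')\in\Sigma\}$ meets every line parallel to $\mathbf e$ in a set of diameter at most $C\alpha$. Its volume within a cell of generation $k$ is thus at most $C\alpha4^{-k}\le C\alpha^2$. Therefore each pair of such cells contributes at most $C\alpha^28^{-k}$ to $|\Sigma|$. It remains to show that at most $C8^k$ pairs contribute.

There are $8^k$ pairs of equal cells. Consider a contributing pair with indices $n<n'$ whose last common ancestor has generation $j<k$. By (5.7),

$$(n'-n-1)8^{-k}\le C(\alpha2^{-j}+\alpha^2),$$

so that $n'-n\le C2^{k-j}$. Moreover, $(n,n']$ contains a multiple of $8^{k-j-1}$. There are at most $8^{j+1}$ such multiples, and each of them admits at most $C4^{k-j}$ pairs. Finally, $\sum_{j<k}8^{j+1}4^{k-j}\le8^{k+1}$. ∎

We can now prove the main result.

**Theorem 5.6.** *Assume (A1), (A2) and (A4), and let $t_0\in(0,T)$. There is a control $u$, independent of $\alpha$ and belonging to $C^\infty([0,T];C^{0,\gamma}(\overline\Omega))$ for every $\gamma\in(0,1)$, with the following properties.*

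*(a) If $d\le2$, then $\liminf_{\alpha\searrow0}\|\nabla\partial_t(y^\alpha-y)\|_{L^2(Q)}>0$.*

*(b) If $d=3$, then there are $t_1\in(t_0,T)$ and $c_0>0$ such that the following statements hold on $\mathcal I:=(t_0,t_1)$.*

*(i) For every sequence $\alpha_n\searrow0$,*

$$\limsup_{n\to\infty}\|\nabla\partial_t(y^{\alpha_n}-y)(t)\|\ge c_0\quad\text{for a.e. }t\in\mathcal I.$$

*(ii) The anomalous dissipation satisfies $\mathcal D\ge c_0^2\,dt$ on $\mathcal I$.*

*(iii) For small $\alpha$, we have $\|y^\alpha-y\|_{L^\infty(\Omega\times(0,t_1))}\le C\alpha$. Nevertheless, every interval $\mathcal I'\subset\mathcal I$ satisfies*

$$\liminf_{\alpha\searrow0}\ \alpha^{-1/2}\int_{\mathcal I'}\|\partial_t(y^\alpha-y)(t)\|\,dt\ge|\mathcal I'|/8.$$

*Proof.* We take $u=u^\psi$. Let $\mathcal I'\subset(0,T)$ be an open interval, let $\mathcal I''\subset\mathcal I'$ be a compact interval, and put $K':=s^{-1}(\mathcal I'')$. Define the weight

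$$\omega(x,t):=\alpha^{-d}\big|\{a\in K':(x,t)\in\mathcal C_a\}\big|.$$

For small $\alpha$, it vanishes for $t\notin\mathcal I'$. We have $\omega\le C$ and $\int_\Omega\omega(\cdot,t)\le C\alpha^2\rho_\alpha(t)$, so that $\|\omega(t)\|\le C\alpha\rho_\alpha(t)^{1/2}$. Integration of Lemma 5.4 over $K'$ gives

$$c\alpha|K'|\le\int_Q\omega|\nabla z^\alpha|\le C\alpha\int_{\mathcal I'}\rho_\alpha^{1/2}G_\alpha+C\alpha\|\nabla z\|_{L^2(\{\omega>0\})}.$$

The set $\{\omega>0\}$ lies within distance $C\alpha$ of the graph of $s$, which is a compact null set. The last norm therefore tends to zero. Letting $\mathcal I''$ exhaust $\mathcal I'$, we find $c_1>0$, independent of $\mathcal I'$, with

$$\liminf_{\alpha\searrow0}\int_{\mathcal I'}\rho_\alpha^{1/2}G_\alpha\ge c_1|s^{-1}(\mathcal I')|.\tag{5.8}$$

With $\mathcal I'=(0,T)$, the Cauchy–Schwarz inequality proves (a).

Now let $d=3$ and $t_1:=t_0+\lambda^3$. For intervals $\mathcal I'\subset\mathcal I$, the construction of $s_0$ and the bound $|s^\alpha-s|\le2\alpha$ give

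$$|s^{-1}(\mathcal I')|=|\mathcal I'|/8,\qquad \limsup_{\alpha\searrow0}\int_{\mathcal I'}\rho_\alpha\le m|\mathcal I'|/8.\tag{5.9}$$

Put $c_0:=c_1/\sqrt{8m}$. By (5.8), (5.9), and the Cauchy–Schwarz inequality, $\liminf\int_{\mathcal I'}G_\alpha^2\ge c_0^2|\mathcal I'|$. Together with Proposition 3.2, this proves (ii).

Next, let $\alpha_n\searrow0$. By Lemma 5.5 and (2.1), there is a subsequence along which

$$\rho_{\alpha_n}\to\bar\rho\ \text{ weakly in }L^2(\mathcal I),\qquad \rho_{\alpha_n}^{1/2}G_{\alpha_n}\to\Theta\ \text{ weakly in }L^{4/3}(\mathcal I).$$

By (5.8) and (5.9), $\bar\rho\le m/8$ and $\Theta\ge c_1/8$ almost everywhere. For $0<c'<c_0$ and $n_0\in\mathbb N$, let $F$ be the set of $t\in\mathcal I$ such that $G_{\alpha_n}(t)\le c'$ for all $n\ge n_0$. Then

$$\frac{c_1}8|F|\le\int_F\Theta\le c'|F|^{1/2}\Big(\int_F\bar\rho\Big)^{1/2}\le c'\Big(\frac m8\Big)^{1/2}|F|.$$

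This forces $|F|=0$, which proves (i).

The first assertion of (iii) is contained in Lemma 5.2. For $a\in K$, Lemma 5.3 and (5.4) give

$$(w^\alpha-w)(a,s(a))\ge(1-\varepsilon_0)\alpha,\qquad (w^\alpha-w)(a,s^\alpha(a))\le C_1\alpha^2.$$

Hence $\int_{s(a)}^{s(a)+2\alpha}|z^\alpha-z|(a,t)\,dt\ge\alpha/2$ for small $\alpha$ and a.e. $a\in K$. We integrate this over $K'$. For each $t$, the set $\{a\in K:t-2\alpha<s(a)<t\}$ has volume at most $\alpha/4$. Thus

$$\frac\alpha{16}|\mathcal I''|\le\frac{\sqrt\alpha}2\int_{\mathcal I'}\|(z^\alpha-z)(t)\|\,dt,$$

and (iii) follows. ∎

**Corollary 5.7.** *Assume (A1) and $r\le1/2$. Consider the exponents $p\in[1,\infty]$ for which $y^\alpha\to y$ strongly in $W^{1,p}(0,T;H^1(\Omega))$ for all data satisfying (A2) and (A3). They form the interval $[1,2)$ if $d\le2$, and there are none if $d=3$.*

*Proof.* For $d\le2$, combine Theorems 3.4 and 5.6(a). For $d=3$, convergence would give a sequence along which $G_{\alpha_n}\to0$ almost everywhere, contrary to Theorem 5.6(b)(i). ∎

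**Remark 5.8.** Since $A^{2r}(\mu^\alpha-\mu)=-(z^\alpha-z)$, these results are also statements about the chemical potential. In particular, for $d=3$, the convergence order of $A^{2r}\mu^\alpha$ in $L^p(0,T;H)$ that is valid for all data equals $1/2$, up to the logarithm in Proposition 3.1, for every $p\in[1,2]$.

**Remark 5.9.** The lower bounds hold for every $r>3/8$. The restriction $r\le1/2$ in Theorem 3.4 comes only from the positivity of $J$ in Lemma 3.3. The spatial regularity of our three-dimensional control is limited by the condition $p<3$ in (4.1). We do not know whether (1.5) can occur for a control that is smooth in space.

## References

1. M. Bagnara, D. W. Boutros, C. De Lellis, S. Mayboroda, Regularity thresholds for anomalous dissipation and related phenomena in passive scalars. Preprint arXiv:2603.11466 (2026).
2. A. Blanchet, J. Dolbeault, R. Monneau, On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients. J. Math. Pures Appl. **85** (2006), 371–414.
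3. J. F. Blowey, C. M. Elliott, The Cahn–Hilliard gradient theory for phase separation with non-smooth free energy. Part I: Mathematical analysis. European J. Appl. Math. **2** (1991), 233–280.
4. P. Colli, M. H. Farshbaf-Shaker, J. Sprekels, A deep quench approach to the optimal control of an Allen–Cahn equation with dynamic boundary conditions and double obstacles. Appl. Math. Optim. **71** (2015), 1–24.
5. P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal temperature distribution for a nonisothermal Cahn–Hilliard system in two dimensions with source term and double obstacle potential. arXiv:2303.13266 (2023).
6. P. Colli, G. Gilardi, J. Sprekels, Deep quench approximation and optimal control of general Cahn–Hilliard systems with fractional operators and double obstacle potentials. arXiv:1812.01675 (2018).
7. J. Duchon, R. Robert, Inertial energy dissipation for weak solutions of incompressible Euler and Navier–Stokes equations. Nonlinearity **13** (2000), 249–255.
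8. M. Engelstein, I. Kim, S. Munoz, Regularity of the free boundary for the supercooled Stefan problem in arbitrary dimensions. Preprint arXiv:2512.10136 (2025).
9. K.-J. Engel, R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, New York, 2000 (for the semigroup facts used in Lemma 2.1).
10. H. Garcke, K. F. Lam, R. Nürnberg, A. Signori, Complex pattern formation governed by a Cahn–Hilliard–Swift–Hohenberg system: Analysis and numerical simulations. arXiv:2405.01947 (2024).
11. E. L. Grinberg, On the smoothness hypothesis in Sard's theorem. Amer. Math. Monthly **92** (1985), 733–734.
12. O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*. American Mathematical Society, Providence, 1968.
13. J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems. SIAM J. Numer. Anal. **33** (1996), 68–87.
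14. G. Savaré, Weak solutions and maximal regularity for abstract evolution inequalities. Adv. Math. Sci. Appl. **6** (1996), 377–418.
15. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton, 1970.
16. H. Whitney, A function not constant on a connected set of critical points. Duke Math. J. **1** (1935), 514–517.
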